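# A Sharp Minimax Result for Relative Entropy with Free Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nature selects a memoryless source from a Borel family on a complete separable metric space, and a statistician predicts its outputs under relative entropy loss. Haussler showed that the minimax and maximin values agree when every prediction is charged. We ask what remains of this when the first observations are free. If each source has at most $k$ atoms, the minimax value is at most $k$ times the maximin value. The factor $k$ is optimal for any positive number of free observations, even for compact families. With no bound on $k$, the maximin value can be arbitrarily small while the minimax value is infinite. We also give two sharp conditions on the overlaps between sources under which equality is restored.

**Index terms:** minimax theorem, conditional redundancy, conditional mutual information, relative entropy, batch prediction, undominated families, Borel determinacy

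## 1 Introduction

Let $Y_1,\dots,Y_n$ be drawn independently from an unknown member $P_\theta$ of a family of sources. Before seeing $Y_t$, a statistician announces an estimate $\hat P_t$ and is charged $w_tD(P_\theta\|\hat P_t)$. For $w_1=\dots=w_n=1$, Haussler [11], extending Gallager [8] and Davisson and Leon-Garcia [4], proved that the minimax and maximin risks are equal for every Borel family. His proof also shows that Nature needs only priors of finite support.

The common value is often infinite because of the first round alone. If $P_\theta$ is uniform on $\{\theta,\theta+1\}$ for an unknown real $\theta$, then no first estimate has finite worst-case loss, although one observation leaves just two candidates. The usual remedy is to give the statistician some observations free of charge, so that $w_1=0$ (see e.g. [17]). Does the minimax theorem keep its generality when this is done?

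For finite or countable alphabets, conditional minimax theorems are given by Komaki [14], Fogel and Feder [7], and Bondaschi and Gastpar [2]. Dominated families fall under the classical theory [16]. Without domination, duality can be recovered by changing the game, using Le Cam's generalized procedures [16] or, for testing, the finitely additive measures of Larsson, Ruf and Ramdas [15]. Examples of Blackwell [1] and of Mauldin, Preiss and von Weizsäcker [20] show that Borel rules can fail to do what is possible under every prior. None of these results measures the gap in the original game.

We determine the largest possible gap for sources with at most $k$ atoms. It is a factor of exactly $k$, whatever the weights, as soon as $w_1=0$. Restricting Nature to finite priors can cost her the same factor. Equality returns if the graph of overlaps between sources has subexponential growth, and it can fail at every exponential rate. Equality also holds for all families carried by the classes of a countable Borel equivalence relation if and only if that relation is smooth.

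The upper bounds come from averaging strategies that are each optimal on one countable class. The averaging is in the spirit of the Hunt–Stein theorem and of local algorithms for linear programs [6]. The main lower bound uses the determinacy method of Marks [19], which Conley, Jackson, Marks, Seward and Tucker-Drob [3] extended to hyperfinite graphs. Lemma 6 below is an analogue of their main lemma. We prove it with a different game, played on a truncated variant of the graph $G_0$ of [13], and this makes our family explicit and compact.

## 2 Preliminary Definitions

Let $X$ be a complete separable metric space, whose points we call *letters*. Let $A(X)$ be the space of Borel probability measures on $X$ with the topology of weak convergence. Logarithms are natural. The relative entropy $D$ is convex, does not increase under measurable maps, and is jointly lower semicontinuous [21].

A *family* is a nonempty Borel set $\{P_\theta:\theta\in\Theta\}\subseteq A(X)$, and we identify $\theta$ with $P_\theta$. Throughout, every $P_\theta$ is purely atomic, and $S_\theta$ is its set of atoms. Fix weights $w_1,\dots,w_n\ge0$ with $|w|=\sum_t w_t>0$. A *strategy* $Q$ consists of Borel maps $Q_t:X^{t-1}\to A(X)$, and its *risk* is

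$$R(\theta,Q)=\sum_{t=1}^n w_t\,E_\theta D\big(P_\theta\,\|\,Q_t(Y_1,\dots,Y_{t-1})\big).$$

The *minimax* and *maximin values* are

$$\overline V=\inf_Q\sup_\theta R(\theta,Q),\qquad \underline V=\sup_\mu\inf_Q\int R(\theta,Q)\,d\mu(\theta),$$

where $\mu$ ranges over all Borel priors. The last infimum is the Bayes risk $\sum_t w_tI(\theta;Y_t\mid Y_1,\dots,Y_{t-1})$. Let $V_0$ be its supremum over priors of finite support. Clearly $V_0\le\underline V\le\overline V$.

A Borel equivalence relation $E$ on $X$ is *countable* if each class $[z]$ is countable. It *carries* the family if each $S_\theta$ lies in one class. A countable $E$ is *smooth* if there is a Borel map $s$, constant on classes, with $s(z)\in[z]$.

We use the following facts about complete separable metric spaces. The first four can be found in [12].

**(F1)** (Lusin, Novikov) An analytic subset of a product with countable sections is contained in a Borel set with countable sections. Such a Borel set is a countable union of graphs of Borel functions with Borel domains.

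**(F2)** (Novikov) Finitely many analytic sets with empty intersection have Borel supersets with empty intersection.

**(F3)** A Borel subset of a product whose sections are nonempty and compact contains the graph of a Borel function.

**(F4)** (Martin) In an infinite two-player game of perfect information, with a nonempty countable set of legal moves at each position and a Borel winning set, one player has a winning strategy.

**(F5)** (Harrington, Kechris, Louveau [10]) If a countable Borel equivalence relation $E$ is not smooth, there is a continuous injection $\{0,1\}^{\mathbb N}\to X$ taking sequences that differ in finitely many places to $E$-equivalent letters.

## 3 Results

We begin with the upper bounds. The first lemma is the usual finite minimax theorem [5], with a little care about infinite risks.

**Lemma 1** *If $F\subseteq\Theta$ is finite, then $\inf_Q\max_{\theta\in F}R(\theta,Q)\le V_0$.*

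Proof: Let $v$ be the left side. The strategy $U$ that always announces the average of the sources in $F$ has finite risk on $F$. The vectors in $\mathbb R^F$ that dominate some risk vector therefore form a nonempty convex set, and it misses $\{x:\max_\theta x_\theta<v\}$. A separating hyperplane gives a prior $\mu$ on $F$ with $\int R(\theta,Q)\,d\mu\ge v$ for every $Q$ with finite risk on $F$. For arbitrary $Q$, the risk of $(1-\epsilon)Q+\epsilon U$ on $F$ is finite and at most $R(\theta,Q)-|w|\log(1-\epsilon)$. Letting $\epsilon\to0$ shows that the Bayes risk of $\mu$ is at least $v$. □

The next lemma is a local counterpart of Lemma 4 of [11].

**Lemma 2** *If $V_0<\infty$, then some countable Borel equivalence relation carries the family. If also $w_1>0$, then $\bigcup_\theta S_\theta$ is countable.*

Proof: Write $y\sim z$ if $y$ and $z$ are atoms of a common source. Suppose $y\sim z$ for uncountably many $z$. Then there are $\delta>0$, distinct letters $z_1,z_2,\dots$, and sources $\theta_j$ giving mass at least $\delta$ to both $y$ and $z_j$. Fix $t$ with $w_t>0$. For any $Q$ and $J$, the measure $Q_t(y,\dots,y)$ gives mass at most $1/J$ to some $z_j$ with $j\le J$. Hence

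$$R(\theta_j,Q)\ge w_t\delta^{t-1}(\delta\log J-\log2).$$

For large $J$ this contradicts Lemma 1. When $w_1>0$, the same argument with $t=1$ needs no $y$, and proves the second claim.

Thus $\sim$ is analytic, symmetric and has countable sections. By (F1) it lies in a Borel relation with countable sections, which we may intersect with its transpose. The equivalence relation generated by the result is countable, and is Borel by (F1). □

On a single class the statistician can achieve $V_0$. We need her to do so in a Borel way once she is told a letter of that class.

**Lemma 3** *Suppose $V_0<\infty$ and a countable Borel equivalence relation carries the family. Then there are strategies $Q^z$, jointly Borel in $z\in X$ and the observations, such that $R(\theta,Q^z)\le V_0$ whenever $S_\theta\subseteq[z]$.*

Proof: By (F1) there are Borel maps $g_i$ with $[z]=\{g_i(z):i\in\mathbb N\}$. Let $\iota_z(y)$ be the least $i$ with $g_i(z)=y$, or $\infty$ if there is none. On the Borel set of pairs with $P_\theta([z])=1$, let $p_{\theta,z}\in A(\mathbb N)$ be the image of $P_\theta$ under $\iota_z$. It is a Borel function of $(\theta,z)$.

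Let $K$ be the space of all $q$ that assign to each history in $\mathbb N^{t-1}$, $1\le t\le n$, a probability measure on the compact space $\mathbb N\cup\{\infty\}$. In the product topology $K$ is compact and metrizable. The risk $r(p,q)$ of $q$ against a source $p\in A(\mathbb N)$ is jointly lower semicontinuous. Put

$$C_z=\{q\in K: r(p_{\theta,z},q)\le V_0\text{ whenever }S_\theta\subseteq[z]\}.$$

Transferring a strategy to $K$ through $\iota_z$ does not increase these risks. By Lemma 1, any finitely many of the closed sets $\{q:r(p_{\theta,z},q)\le V_0+\epsilon\}$, $\epsilon>0$, have a common point. So $C_z\neq\emptyset$ by compactness.

The set $\{(z,q):q\in C_z\}$ need not be Borel, so we shrink it. Let $\{U_j\}$ be a countable base of nonempty open sets in $K$. Let $A_j$ be the set of $z$ for which some $\theta$ with $S_\theta\subseteq[z]$ satisfies

$$\min_{q\in\overline{U_j}}r(p_{\theta,z},q)>V_0.$$

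This minimum is lower semicontinuous in $p_{\theta,z}$, so $A_j$ is analytic. Moreover $K\setminus C_z=\bigcup\{U_j:z\in A_j\}$. Therefore $\bigcap_{j\in J}A_j=\emptyset$ whenever $J$ is finite and $\{U_j\}_{j\in J}$ covers $K$. Applying (F2) to each of these countably many $J$ and intersecting, we obtain Borel sets $A_j'\supseteq A_j$ with the same property. By compactness,

$$C'_z=K\setminus\bigcup\{U_j:z\in A'_j\}$$

is a nonempty compact subset of $C_z$, and $\{(z,q):q\in C'_z\}$ is Borel. By (F3) there is a Borel choice $q(z)\in C'_z$.

On histories in $[z]$, define $Q^z$ by coding the history with $\iota_z$, applying $q(z)$, and mapping the resulting measure back by $i\mapsto g_i(z)$, $\infty\mapsto z$. On other histories let it announce $\delta_z$. Mapping back does not increase the risk. □

If $w_1>0$ and $V_0<\infty$, Lemma 2 lets us put all the atoms in one class, and Lemma 3 gives $\overline V=V_0$. So the three values agree whenever the first round is charged at all. **From now on $w_1=0$.** The statistician may then use $Y_1$ to choose $z$.

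**Lemma 4** *In the setting of Lemma 3, let $y\mapsto\pi_y\in A(X)$ be Borel with $\pi_y([y])=1$, and suppose that*

$$\kappa=\sup_\theta\sum_z\sup_{y\in S_\theta}\pi_y(z)$$

*is finite. Then some strategy has risk at most $\kappa V_0$ for every $\theta$.*

Proof: For $t\ge2$ let $Q_t(y_1,\dots,y_{t-1})=\sum_z\pi_{y_1}(z)\,Q^z_t(y_1,\dots,y_{t-1})$. Since $D$ is convex and nonnegative,

$$R(\theta,Q)\le\sum_z\Big(\sup_{y\in S_\theta}\pi_y(z)\Big)R(\theta,Q^z)\le\kappa V_0,$$

where the sum is over the class containing $S_\theta$. □

We turn to the lower bounds. Let $k,b\ge2$. A *$(k,b)$-forest* is a collection of $k$-element subsets of $X$, called *blocks*, such that each letter lies in at most $b$ blocks and the incidence graph of letters and blocks has no cycles. We require the uniform distributions $P_B$ on the blocks to form a Borel set, and we take this set as the family.

An *allocation* is a Borel function $\gamma(y,B)\ge0$, defined for $y\in B$, with $\sum_{B\ni y}\gamma(y,B)\le1$. Put

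$$\operatorname{cost}(B,\gamma)=\sum_{y\in B}\log\frac1{\gamma(y,B)},\qquad c_k=\Big(1-\frac1k\Big)\sum_{t=2}^n w_tk^{1-t}>0.$$

(Similar labelings are used in [18] to bound spectral radii.)

**Lemma 5** *Consider a $(k,b)$-forest.*

*(a) For every strategy $Q$ there is an allocation $\gamma$ with $R(B,Q)\ge c_k\operatorname{cost}(B,\gamma)$ for all $B$.*

*(b) For every allocation $\gamma$ there is a strategy $Q$ with $R(B,Q)\le c_k\operatorname{cost}(B,\gamma)$ for all $B$, and with risk at most $|w|\log k$ against every point mass.*

Proof: Under $P_B$, the first $t-1$ observations all equal a given $y\in B$ with probability $k^{1-t}$. Also, the sets $B\setminus\{y\}$ with $B\ni y$ are disjoint.

(a) Let $M=Q_t(y,\dots,y)$ and $\gamma_t(y,B)=M(B\setminus\{y\})/M(X\setminus\{y\})$, with $0/0=0$. This is an allocation. Partitioning $X$ into $\{y\}$, $B\setminus\{y\}$ and the rest gives

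$$D(P_B\|M)\ge\frac1k\log\frac{1/k}{M(\{y\})}+\Big(1-\frac1k\Big)\log\frac{1-1/k}{M(B\setminus\{y\})}\ge\Big(1-\frac1k\Big)\log\frac1{\gamma_t(y,B)}.$$

The last step discards a binary relative entropy. Let $\gamma$ be the average of the $\gamma_t$ with weights proportional to $w_tk^{1-t}$, and apply Jensen's inequality.

(b) Increase $\gamma$ so that it sums to $1$ at each letter lying in a block. While all observations equal $y$, announce $\sum_{B\ni y}\gamma(y,B)P_B$, or $\delta_y$ if $y$ lies in no block. The loss is $(1-1/k)\log(1/\gamma(y,B))$ against $P_B$, and at most $\log k$ against $\delta_y$. Two distinct observations identify the block, and after that the loss is zero. The strategy is Borel by (F1). □

Suppose that we fix a set of blocks whose connected components are finite, and a root letter in each component. Let every letter give $1/(kb)$ to each block of the forest containing it. Let each non-root letter of a component give a further $1-1/k$ to the block leading toward its root. In each block of the fixed set, all letters but one pay this supplement. Since $(k-1)\log\frac k{k-1}\le1$, this *rooted allocation* satisfies

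$$\operatorname{cost}(B,\gamma)\le\begin{cases}1+\log(kb)&\text{for blocks in the fixed set,}\\ k\log(kb)&\text{for all blocks.}\end{cases}\tag{1}$$

We now construct a forest on which rooted allocations serve every prior, although no one allocation serves every block.

Let $X=\{0,1,\dots,k\}^{\mathbb N}$. List all finite words as $s_0,s_1,\dots$ in order of length, and let $a_m$ be $s_m$ padded with zeros to length $m$. Thus every word can be padded with zeros to become some $a_m$. Say that $m$ is *active* in a finite or infinite word if the word begins with $a_m$ followed by a nonzero digit. A *block of level $m$* is a set

$$\{a_m\,i\,z:1\le i\le k\},\qquad z\in X.$$

We *retain* it if $a_m$ has fewer than $b$ active positions. A letter lies in one block for each of its active positions, and exactly the first $b$ of these blocks (or all, if there are fewer) are retained. Let $\mathcal F_{k,b}$ be the collection of retained blocks.

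Let $H_N$ be the corresponding system of blocks of level less than $N$, retained or not, on words of length $N$. Then $H_{N+1}$ consists of $k+1$ disjoint copies of $H_N$, one for each last digit, together with one new block joining $k$ different copies. By induction $H_N$ has no cycles. The blocks of level less than $N$ in $X$ form disjoint copies of $H_N$, so $\mathcal F_{k,b}$ has no cycles either. The sources of each level form a compact set. Hence $\mathcal F_{k,b}$ is a $(k,b)$-forest.

**Lemma 6** *Suppose that each letter $y$ lying in $b$ blocks of $\mathcal F_{k,b}$ chooses one of them, $\sigma(y)$, in a Borel way. Then some block is chosen by all $k$ of its letters.*

Proof: For a finite word $p$, let $T(p)$ be its component in $H_{|p|}$. When a digit $d$ is appended, we identify $T(p)$ with its copy $T(p)d$ inside $T(pd)$. This copy is all of $T(pd)$ unless $d\ne0$ and $a_{|p|}\in T(p)$. In that case a new block is attached at the vertex $a_{|p|}$, with $k-1$ further copies of $T(p)$ hanging from it, and we say that $d$ *grafts* at that vertex. The digit $0$ never grafts. A digit grafts at the current word $p$ itself exactly when it creates an active position.

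Two players build a letter $y$ by alternately appending finite words, under these rules.

1. Player I opens with a word $p$, possibly empty, with fewer than $b$ active positions.
2. Player II's first word must begin by padding $p$ with zeros to some $a_m$ and adding a nonzero digit. From then on the current word lies in a block $B$ of level $m$. Deleting $B$ splits the current tree into $k$ branches. The branch containing the current word belongs to I, and the others belong to II.
3. Every later digit, including those in the rest of II's first word, may graft only in a branch belonging to the player who writes it. All words after the opening are nonempty.

A legal move always exists, since after the first exchange the word $0$ is legal. Player I wins if $\sigma(y)$ is defined and is the block of level $m$ containing $y$. By (F4), one of the players has a winning strategy.

Suppose II has one. Let $b$ copies of it write on a single word in cyclic order. At its first turn, copy $j$ regards everything written so far as I's opening, and creates a block $B_j$. At later turns it regards what the other copies have written since its last turn as I's move.

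Apart from creating $B_j$, copy $j$ grafts only at vertices separated from the current word by $B_j$. Hence the opening seen by copy $j$ has exactly $j-1<b$ active positions. Since there are no cycles, the current word and the vertices beyond $B_j$ belong to I in the game of every other copy. So all $b$ plays are legal. Their common outcome $y$ lies in exactly the blocks $B_1,\dots,B_b$, and $\sigma(y)$ is one of these. Thus one of the copies loses, which is a contradiction.

So I has a winning strategy. Let $p$ be its opening, and pad $p$ to some $a_m$. Run $k$ plays, where in play $i$ player II begins by extending $p$ to $a_m i$. The $k$ copies of I's strategy now move in cyclic order, and each word written is appended in all $k$ plays. Each copy regards the other copies' words as written by II.

At every stage the $k$ current words are the $k$ members of $B$. They have the same tree, and the branches belonging to I in the $k$ plays are the $k$ different branches at $B$. A move that is legal for I in one play is therefore legal for II in all the others. Thus I wins all $k$ plays. Their outcomes form one block of level $m$, and each of them chooses it. □

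**Lemma 7** *For all $k,b\ge2$ the following hold.*

*(a) For $\mathcal F_{k,b}$ we have $\underline V\le c_k(1+\log(kb))$ and $\overline V\ge c_kk\log b$.*

*(b) Adding all point masses to $\mathcal F_{k,b}$ gives a compact family. It obeys the same bounds if $c_k\log b\ge|w|\log k$.*

*(c) There is a $(k,b)$-forest whose family is compact, with $V_0\le c_k(1+\log(kb))$ and $\underline V\ge c_kk\log b$.*

Proof: (a) Given an allocation, let each letter that lies in $b$ blocks choose the lowest one to which it gives at most $1/b$. The block supplied by Lemma 6 has cost at least $k\log b$. Lemma 5(a) gives the bound on $\overline V$.

For the other bound, root each component of the retained part of $H_N$, and use these roots in every copy of $H_N$ in $X$. The rooted allocation is Borel. Let $Q^N$ be the strategy it gives through Lemma 5(b). By (1), the risks $R(B,Q^N)$ are bounded uniformly in $B$ and $N$, and they are at most $c_k(1+\log(kb))$ once $N$ exceeds the level of $B$. Under any prior, the probability that the level is at least $N$ tends to zero. This gives the bound on $\underline V$.

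(b) Any sequence of sources has a subsequence of constant level or a subsequence whose supports have diameter tending to zero. In either case a further subsequence converges within the enlarged family. The strategies $Q^N$ have risk at most $|w|\log k$ against point masses, so the proof of (a) still applies.

(c) Let $G$ be the free product of $b$ cyclic groups $G_1,\dots,G_b$ of order $k$. A free product of finite groups is residually finite [9], so $G$ is a subgroup of a countable product $X$ of finite groups. Take as blocks the cosets $G_jy$ with $y\in X$. Nonempty reduced words in $G$ are nontrivial, so the blocks form a $(k,b)$-forest. The family is a continuous image of $\{1,\dots,b\}\times X$, hence compact. Applying (1) to finite sets of blocks gives the bound on $V_0$.

Now let $j$ be uniform and let $y$ be independent of $j$ with the Haar distribution. For any allocation, invariance of Haar measure and Jensen's inequality give

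$$E\operatorname{cost}(G_jy,\gamma)=k\,E\log\frac1{\gamma(y,G_jy)}\ge k\log b.$$

Lemma 5(a) gives the bound on $\underline V$. □

Our last lemma shows that a gap remains when the branch points are moved far apart.

**Lemma 8** *Let $r\ge2$. Replace each block of $\mathcal F_{2,3}$ by a path of $r$ two-letter blocks, inserting $r-1$ new letters. Then $\underline V<\overline V$.*

Proof: The new letters form countably many copies of the Cantor space, and we again have a $(2,3)$-forest. Put $f_i=\cosh((i-r/2)\tau)$, where $\tau>0$ is chosen by continuity so that $f_{-1}=2f_1$. Let

$$p_i=\frac{f_{i+1}}{f_{i-1}+f_{i+1}},\qquad \alpha_0=(2\cosh\tau)^{-2}.$$

Then $p_0=1/3$ and $p_r=2/3$. Since $f_{i-1}+f_{i+1}=2f_i\cosh\tau$, we also have $p_i(1-p_{i+1})=\alpha_0$.

Given an allocation, Lemma 6 provides a path $u_0,\dots,u_r$ to which both end letters give at most $1/3$. Let $x_i$ and $x_i'$ be the amounts that $u_i$ gives to $\{u_i,u_{i+1}\}$ and $\{u_{i-1},u_i\}$. Suppose $x_ix'_{i+1}>\alpha_0$ for all $i<r$. If $x_i\le p_i$, then $x'_{i+1}>1-p_{i+1}$, and so $x_{i+1}\le p_{i+1}$ when $i+1<r$. Starting from $x_0\le p_0$ we reach $x_r'>1/3$, a contradiction. Hence $\overline V\ge c_2\log(1/\alpha_0)$.

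Let $h_\alpha(x)=1-\alpha/x$. The $r$-fold iterate $h^r_{\alpha_0}$ maps $1/3$ to $2/3$, with derivative

$$\prod_{i=0}^{r-1}\frac{\alpha_0}{p_i^2}=\prod_{i=0}^{r-1}\Big(\frac{f_i}{f_{i+1}}\Big)^2=1.$$

We can therefore choose a small $\delta>0$, and then $\alpha>\alpha_0$, such that the numbers $\xi_i=h_\alpha^i(1/3+2\delta)$, $0\le i\le r$, lie in $(0,1)$ and $\xi_r>2/3+\delta$.

Root the blocks of level less than $N$ as in Lemma 7(a). Each old letter gives $1/3+2\delta$ to the path toward its root, if there is one, and $1/3-\delta$ to each of its other paths. Number each path of level less than $N$ in the direction of the root, and let its interior letters use $x_i=\xi_i$ and $x'_i=1-\xi_i$. All other new letters split evenly. Blocks on paths of level less than $N$ then cost at most $\log(1/\alpha)$, and all costs are uniformly bounded. Letting $N\to\infty$ as before gives $\underline V\le c_2\log(1/\alpha)<\overline V$. □

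We can now state the main results. They hold for every nonzero weight vector with $w_1=0$.

**Theorem 1** *If every source has at most $k$ atoms, then*

$$V_0\le\underline V\le\overline V\le kV_0.$$

*For each $k\ge2$ and $\epsilon>0$ there is a compact family of such sources with $\overline V>(k-\epsilon)\underline V$, and another with $\underline V>(k-\epsilon)V_0$. Among families of finitely supported sources, there is one with $\underline V\le\epsilon$ and $\overline V=\infty$, and a compact one with $\underline V<\infty=\overline V$.*

Proof: For the upper bound we may assume $V_0<\infty$. Apply Lemmas 2 and 4 with $\pi_y=\delta_y$, for which $\kappa\le k$. The two sharpness claims follow from Lemma 7(b) and (c) as $b\to\infty$.

For the last claim, note that $c_k\le|w|/k$. Put $b_k=\lfloor\exp(\epsilon/(2c_k))\rfloor$. Then

$$c_k(1+\log(kb_k))\to\epsilon/2,\qquad c_kk\log b_k\to\infty.$$

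Take the disjoint union of the forests $\mathcal F_{k,b_k}$ over all sufficiently large $k$. The free observation reveals $k$, so Lemma 7(a) gives $\underline V\le\epsilon$ and $\overline V=\infty$.

To make this family compact, pass to the one-point compactification of its alphabet and add all point masses. Mixing strategies equally with $\delta_{Y_1}$ shows that the new maximin value is at most $\epsilon+|w|\log2$. □

**Theorem 2** *Let $E$ be a countable Borel equivalence relation on $X$. If $E$ is smooth, then every family carried by $E$ has $V_0=\underline V=\overline V$ and a minimax strategy. If $E$ is not smooth, then for all $k\ge2$ and $\epsilon>0$ it carries a compact family of sources with at most $k$ atoms for which $\overline V>(k-\epsilon)\underline V$.*

Proof: Suppose $E$ is smooth. If $V_0=\infty$, every strategy is minimax. Otherwise apply Lemma 4 with $\pi_y=\delta_{s(y)}$, for which $\kappa=1$.

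Suppose $E$ is not smooth. Code the digits $0,\dots,k$ by binary words of equal length and compose with the map in (F5). This embeds $\{0,\dots,k\}^{\mathbb N}$ continuously in $X$ and takes each block into one class. The image of the family in Lemma 7(b) is compact. Its values are unchanged, since moving all predicted mass outside the embedded alphabet to one letter inside it does not increase the risk. □

For example, the full factor $k$ occurs on the real line among sources whose atoms differ by rational numbers.

**Theorem 3** *Let $\Gamma$ be a locally finite Borel graph on $X$ in which any two atoms of a common source are adjacent, and let $d$ be its path distance. If*

$$\limsup_{\ell\to\infty}\,|\{z:d(y,z)\le\ell\}|^{1/\ell}\le\lambda\quad\text{for all }y,$$

*then $\overline V\le\lambda V_0$. In particular, the three values agree when $\lambda=1$. For every $\lambda>1$ there is a family satisfying the hypothesis with $\underline V<\overline V$.*

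Proof: Assume $V_0<\infty$, and take the components of $\Gamma$ as the classes. For $\beta>\lambda$, the sum $Z(y)=\sum_{z\in[y]}\beta^{-d(y,z)}$ is finite. Put $\pi_y(z)=\beta^{-d(y,z)}/Z(y)$, which is Borel by (F1). If $y_0$ minimizes $Z$ on the finite set $S_\theta$, then $\pi_y(z)\le\beta\pi_{y_0}(z)$ for all $y\in S_\theta$ and all $z$. So $\kappa\le\beta$ in Lemma 4, and we let $\beta\downarrow\lambda$.

The forest in Lemma 8 has growth rate at most $2^{1/r}$, which proves the last claim. □

## 4 Discussion

The two gaps in Theorem 1 have different causes. Since the sources are atomic, the risk at each $\theta$ makes sense even for nonmeasurable strategies. Choosing one letter in each class and applying Lemma 3 shows that $V_0$ is the minimax value when these are allowed. In Lemma 7(c), for large $b$, such a strategy beats the Bayes risk of the Haar prior at every parameter, by the mechanism of the Banach–Tarski paradox. In Lemma 7(a) no prior detects the obstruction, so conditional mutual information underestimates the minimax risk by a factor approaching $k$, however the prior is chosen.

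Some questions remain. We do not know whether the infimum defining $\overline V$ is always attained when $E$ is not smooth. Theorem 3 locates the threshold for equality, but does not determine the largest ratio $\overline V/\underline V$ at a given growth rate $\lambda>1$. It would also be useful to know what replaces the number of atoms for undominated families of continuous sources.
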